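\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\Beta}{Beta}

\title{Converse Theorems for Exact Risk Laws in Scenario Optimization and Distribution-Free Certification}
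\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order-statistic calibration, statistically equivalent blocks, and fully supported scenario programs all have a violation risk whose law is free of the sampling distribution. In each case it is a beta law, and proper projective boundaries were recently proposed as the explanation. This paper proves the converse statements. If any measurable, permutation-invariant rule has a distribution-free risk law at sample size \(N\), then that law is \(\Beta(s,N-s+1)\) for an integer \(s\). No convexity, continuity, stability, or compression is assumed. Such a rule cannot be compressed to fewer than \(s\) observations, and it can be compressed to exactly \(s\) if and only if it comes from a proper projective boundary of that size. Conditioning on a nontrivial symmetric event never gives a nondegenerate distribution-free law. In every projective scheme, at most one boundary size admits a distribution-free conditional certificate that tends to zero. The same method shows that order statistics are exactly minimax for controlling the risk. Unbounded randomization changes the answer: we construct a rule with an exact non-beta law whose risk is within \(O(1/N)\) of any target. This rate is optimal, whereas deterministic rules cannot improve on \(N^{-1/2}\).
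\end{abstract}

\noindent\textbf{Keywords:} scenario optimization; conformal prediction; tolerance regions; sample compression; Ramsey theory.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary 62G15, 90C15; Secondary 62C20, 05D10, 68Q32.

\section{Introduction}\label{sec:intro}

This paper asks which exact finite-sample risk laws can exist, and what a decision rule must look like in order to have one. A rule maps \(N\) independent observations to an acceptance set. Its risk \(V_N\) is the probability, given the sample, that a new observation falls outside this set. The rule is \emph{exact} when the law of \(V_N\) is the same for all continuous sampling distributions.

Exact rules have been constructed since the tolerance limits of Wilks \cite{Wilks} and the blocks of Tukey \cite{Tukey}. Split conformal prediction \cite{Vovk}, fully supported scenario programs \cite{CG08}, and compression schemes with a unique compression set \cite{MPL} are later examples. All of them satisfy
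\begin{equation}\label{eq:beta}
 \Pp\{V_N>\eps\}=\sum_{i=0}^{s-1}\binom Ni\eps^i(1-\eps)^{N-i}
\end{equation}
for some integer \(s\). Calafiore \cite{Cal} traces this formula to a \emph{proper projective boundary}, a subset of the sample that determines which held-out points are accepted. If the boundary of \(n\) observations has size \(K_n\) and \(p_n(k)=\Pp\{K_n=k\}\), he proves that
\begin{equation}\label{eq:profile}
 \Ee\bigl[(1-V_N)^M\one_{\{K_N=k\}}\bigr]
 =\frac{\binom Nk}{\binom{N+M}k}\,p_{N+M}(k).
\end{equation}
A boundary of fixed size \(s\) gives \eqref{eq:beta}.

These are sufficient conditions. They leave open whether a different construction could have a better exact law, whether \eqref{eq:beta} can hold without a boundary, and whether some well-designed rule has a distribution-free law conditional on its observed complexity. The closest converse that we know is due to Robbins \cite{Robbins}: on the real line, a continuous symmetric distribution-free tolerance limit must be an order statistic. For general regions, Fraser and Guttman \cite{FG} express exactness through unbiased estimates of zero, without determining the laws that can occur. On the conditional side, \cite{GC23} and \cite[Theorem~10.2]{Cal} show that no nontrivial certificate is valid for all problems in a class, by exhibiting bad ones. This does not decide the question for a given rule. The recent bounds of \cite{Cal2,GC26} concern joint probabilities of risk and complexity, and do not address these questions.

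The paper has four main results. First, every exact permutation-invariant rule satisfies \eqref{eq:beta}, whatever the shape of its acceptance sets (Theorem~\ref{thm:beta}). Second, if the parameter \(s\) is also the size of a compression of the rule, then the rule comes from a proper projective boundary (Theorem~\ref{thm:boundary}). Thus a law at one sample size forces the boundary axioms at all sample sizes. Third, conditional certification is obstructed for each individual rule (Theorems~\ref{thm:cond} and~\ref{thm:nogo}). Fourth, a rule that tosses a data-dependent number of coins can be exact and far more concentrated than any beta law (Theorem~\ref{thm:random}).

The common tool replaces an arbitrary measurable rule by one that sees only the order of the observations within finitely many classes. Using Ramsey's theorem to reduce to order-invariant procedures is a known idea in decision-tree complexity \cite{MSM} and learning theory \cite{ALMM}. A reduction to invariant procedures also underlies the minimax theorem of Yu and Chow \cite{YC}. The version used here remembers the behavior of the rule on a prescribed sample, which is what allows structural conclusions. Its proof is deferred to Appendix~\ref{app:model}.

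\section{Setup}\label{sec:setup}

Let \(\cZ\) be a standard Borel space with a non-atomic probability measure \(\lambda\). Let \(\cP\) be the class of probability measures with a bounded density with respect to \(\lambda\). Any non-atomic law can serve as \(\lambda\). By the isomorphism theorem, we may take \((\cZ,\lambda)\) to be \([0,1]\) with Lebesgue measure whenever convenient. Identities between samples are understood almost surely under powers of \(\lambda\), and acceptance sets are identified up to \(\lambda\)-null sets. For \(T=(z_1,\ldots,z_n)\) and \(I\subseteq[n]\), we write \(T_I\) for the subsample indexed by \(I\).

A \emph{rule} assigns a set \(\Gamma(T)\subseteq\cZ\) to each \(T\in\cZ^N\), with \(\one\{z\in\Gamma(T)\}\) jointly measurable. Rules are deterministic and permutation invariant unless stated otherwise. For an i.i.d.\ sample \(S_N\) from \(P\), the risk is \(V_N=P(\cZ\setminus\Gamma(S_N))\).

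\begin{definition}[Exact rule]
A rule is \emph{exact} if the law of \(V_N\) is the same for every \(P\in\cP\).
\end{definition}

\begin{remark}[Smaller classes suffice]
Each moment of \(V_N\) is a polynomial in \(t\) along the segment \((1-t)\lambda+tP\). Hence a rule is exact as soon as its risk law is constant over the densities with values in \([1-\eta,1+\eta]\), for some \(\eta>0\). The moments are also continuous in total variation, so on \(\mathbb R^d\) it suffices to consider smooth densities.
\end{remark}

For \(0\le s\le n+1\), put \(\nu_{n,s}=\Beta(s,n-s+1)\), with \(\nu_{n,0}=\delta_0\) and \(\nu_{n,n+1}=\delta_1\). This is the law of the sum of any \(s\) of the \(n+1\) spacings formed by \(n\) uniform points in \([0,1]\). For \(n=N\), the spacings are denoted by \(D_0,\ldots,D_N\).

\begin{definition}[Proper projective boundary scheme \cite{Cal}]
Let \(\Gamma\) be defined at all sample sizes, and let \(B_n(T)\subseteq[n]\) be measurable and permutation equivariant. The pair \((\Gamma,B)\) is a \emph{proper projective boundary scheme} if, for all \(I\subseteq[n]\),
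\begin{enumerate}[label=(\roman*)]
\item \(\Gamma(T_I)\) contains every \(z_j\) with \(j\notin I\) if and only if \(B_n(T)\subseteq I\);
\item if \(B_n(T)\subseteq I\), then \(T_I\) has the same boundary as \(T\).
\end{enumerate}
The boundary size is \(K_n=|B_n|\).
\end{definition}

The following reformulation will be used several times. Part (b) is the argument of \cite[Lemma~B.1]{Cal}.

\begin{lemma}[Unique bases]\label{lem:bases}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item In a proper projective boundary scheme, call a tuple a \emph{base} if it is its own boundary. The boundary of \(T\) is the only base in \(T\) that accepts all remaining points of \(T\), and \(\Gamma(T)=\Gamma(T_{B_n(T)})\).
\item Conversely, designate a measurable, permutation-invariant family of tuples as bases, and let a rule \(G\) give each base an acceptance set. Suppose every sample \(T\) contains exactly one base \(T_{B(T)}\) that accepts all remaining points. Then \(T\mapsto G(T_{B(T)})\) and \(B\) form a proper projective boundary scheme.
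\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (i) and (ii), the boundary is such a base. If \(T_C\) is another, then \(B_n(T)\subseteq C\) by (i), and equality follows from (ii). Now append a point \(z\) to \(T\). By (i) and (ii), \(z\in\Gamma(T)\) exactly when the boundary is unchanged. By the first claim, this happens exactly when \(z\in\Gamma(T_{B_n(T)})\).

(b) If \(B(T)\subseteq I\), uniqueness in \(T_I\) gives \(B(T_I)=B(T)\), and this base accepts the held-out points. If \(B(T_I)\) accepts the held-out points, uniqueness in \(T\) gives \(B(T)=B(T_I)\subseteq I\).
\end{proof}

\section{Ordered Models}\label{sec:models}

Let \(\cZ_r=[r]\times[0,1]\), and call \(\{t\}\times[0,1]\) the \(t\)-th \emph{class}. For a probability vector \(\pi\) on \([r]\), let \(Q_\pi\) choose a class according to \(\pi\) and then a uniform point in it. A function of several distinct points of \(\cZ_r\) is \emph{ordered} if it depends only on their classes and on their relative order within each class.

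Let \(\cF\) be a finite family of measurable functions, each having finitely many arguments in \(\cZ\) and finitely many values. The acceptance indicator of a rule is one such function. The \emph{pattern} of a sample is the list of the values of all \(F\in\cF\) on all tuples of distinct indices.

\begin{lemma}[Ordered model]\label{lem:model}
For every \(r\ge1\) and almost every \(z=(z_1,\ldots,z_r)\), there are ordered functions \(F^*\), \(F\in\cF\), on \(\cZ_r\) with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \(w_1,\ldots,w_L\) lie in distinct classes \(t_1,\ldots,t_L\), then \(F^*(w_1,\ldots,w_L)=F(z_{t_1},\ldots,z_{t_L})\).
\item For every \(\pi\), there are \(P_j\in\cP\) such that, for every \(n\), the pattern of \(n\) i.i.d.\ observations from \(P_j\) converges in law to the starred pattern of \(n\) i.i.d.\ points from \(Q_\pi\).
\end{enumerate}
\end{lemma}

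We call these functions an \emph{ordered model at \(z\)}. Two kinds of information pass to the model.

First, a relation among pattern values that holds almost surely in \(\cZ\) holds for all tuples of distinct points in the model. Indeed, by (b) its failure has probability zero under \(Q_\pi\), while every arrangement of classes and orders has positive probability when \(\pi>0\).

Second, let \(\cF\) contain the acceptance indicator of a rule and a statistic \(K\) of the sample. Then \(\Ee[V_N^M\one_{\{K=k\}}]\) is the probability of a pattern event on \(N+M\) observations. Convergence of moments on \([0,1]\) gives
\begin{equation}\label{eq:transfer}
 (K,V_N)\ \text{under }P_j\quad\Longrightarrow\quad (K^*,V_N^*)\ \text{under }Q_\pi .
\end{equation}
In particular, the model of an exact rule has the same risk law as the rule, for every \(\pi\).

The model is easy to describe. Up to order-preserving maps of the classes, a finite configuration is determined by its \emph{count vector} \(\bn=(n_1,\ldots,n_r)\), of size \(|\bn|=\sum_tn_t\). It cuts class \(t\) into \(n_t+1\) \emph{gaps}, and an empty class is a single gap. A permutation-invariant ordered rule accepts or rejects each gap as a whole, in a way that depends only on \(\bn\). If it rejects \(\rho_t(\bn)\) gaps of class \(t\), then, conditionally on \(\bn\),
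\begin{equation}\label{eq:modelrisk}
 V_N^*=\sum_{t=1}^r\pi_tX_t^{\bn},
 \qquad X_t^{\bn}\sim\nu_{n_t,\rho_t(\bn)}\ \text{independent}.
\end{equation}

\section{The Exact Single-Risk Laws}\label{sec:laws}

The model with one class already identifies all exact laws.

\begin{theorem}[Exact laws are beta laws]\label{thm:beta}
For every rule, there are an integer \(s\in\{0,\ldots,N+1\}\) and a sequence in \(\cP\) along which the law of \(V_N\) converges weakly to \(\nu_{N,s}\). In particular, every exact rule has risk law \(\nu_{N,s}\) for some \(s\).

If the rule may also depend on the order of the sample and on an independent random seed with countable range, the same statements hold with a mixture \(\sum_sw_s\nu_{N,s}\).
\end{theorem}

\begin{proof}
Take an ordered model with \(r=1\). There is only one count vector, so \eqref{eq:modelrisk} gives \(V_N^*\sim\nu_{N,s}\). Apply \eqref{eq:transfer}.

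For an order-dependent rule, the set of rejected gaps is a function of the ranks of the sample. The ranks are independent of the spacings, so the limit is a mixture. For a seed \(U\) with values in \(\{1,2,\ldots\}\), put the acceptance indicators for \(U=1,\ldots,q\) in \(\cF\). The closure of the set of risk laws then comes within L\'evy--Prokhorov distance \(\Pp\{U>q\}\) of the set of mixtures. Both sets are compact and \(q\) is arbitrary, so they intersect.
\end{proof}

Every law in the theorem is realized by thresholding a continuous score at an order statistic, with a random rank in the case of a mixture. The classification is therefore complete. The second part covers random splits, folds, and bootstrap resamples.

\begin{corollary}[Order statistics are minimax]\label{cor:minimax}
For every rule covered by Theorem~\ref{thm:beta}, every continuous \(c:[0,1]\to\mathbb R\), and every closed \(C\subseteq[0,1]\),
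\[
 \sup_{P\in\cP}\Ee\,c(V_N)\ge\min_s\int c\,d\nu_{N,s},
 \qquad
 \inf_{P\in\cP}\Pp\{V_N\in C\}\le\max_s\nu_{N,s}(C).
\]
Order-statistic calibration, including the two trivial rules, attains both bounds.
\end{corollary}

\begin{proof}
Apply the portmanteau theorem to the sequence in Theorem~\ref{thm:beta}.
\end{proof}

\begin{corollary}[Several risks]\label{cor:multi}
Let \(H\) rules be computed from the same sample. If the joint law of their risks is the same for all \(P\in\cP\), it is the law of \(\bigl(\sum_{i\in A_h}D_i\bigr)_{h\le H}\) for some fixed sets \(A_h\subseteq\{0,\ldots,N\}\).
\end{corollary}

\begin{proof}
Take a common ordered model with \(r=1\), and let \(A_h\) be the set of gaps rejected by rule \(h\). Mixed moments of the risks are probabilities of pattern events, so they converge to those of the model.
\end{proof}

Thus Tukey's blocks already produce every distribution-free joint law of coverages.

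\section{Necessity of the Boundary Assumptions}\label{sec:necessity}

In scenario optimization and calibration, the beta parameter counts the observations that determine the decision. We now show that this coincidence characterizes projective boundaries.

\begin{definition}[Compression]
A \emph{compression} of a rule \(\Gamma\) consists of a measurable selection \(\kappa(T)\subseteq[N]\) and a permutation-invariant reconstruction rule \(G\) such that
\begin{equation}\label{eq:compression}
 \Gamma(T)=G(T_{\kappa(T)}),\qquad z_j\in\Gamma(T)\ \text{ for all }j\notin\kappa(T).
\end{equation}
\end{definition}

Discarded observations that violate the decision are thus counted in \(\kappa\). The selection may depend on the whole sample in any way. It need not be stable, unique, or defined at other sample sizes.

\begin{theorem}[The beta law forces a boundary]\label{thm:boundary}
Let \(\Gamma\) be exact with risk law \(\nu_{N,s}\), \(1\le s\le N\), and let \((\kappa,G)\) be a compression of \(\Gamma\).
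\begin{enumerate}[label=\textup{(\alph*)}]
\item Almost surely, \(|\kappa|\ge s\).
\item If \(|\kappa|=s\) almost surely, then, for every \(n\ge s\), almost every \(T\in\cZ^n\) has exactly one \(s\)-element index set \(C\) such that \(G(T_C)\) accepts all remaining points.
\end{enumerate}
Consequently, a rule with a compression of size at most \(s\) is exact with law \(\nu_{N,s}\) if and only if it is the size-\(N\) member of a proper projective boundary scheme with \(K_n=s\) for all \(n\ge s\).
\end{theorem}

\begin{proof}
Let \(\cF\) consist of \(\kappa\) and the acceptance indicators of \(\Gamma\) and \(G\). Every ordered model satisfies \eqref{eq:compression} and has risk law \(\nu_{N,s}\) for all \(\pi\).

(a) Otherwise, there is a model at a point \(z\in\cZ^N\) with \(|\kappa(z)|=k<s\). Give mass \(\delta\) to each class in \(\kappa(z)\), and share the remaining mass equally among the other classes. With probability at least \(c\delta^k\), for small \(\delta\) and a constant \(c>0\), the \(i\)-th observation falls in class \(i\) for all \(i\). On this event \(\kappa^*=\kappa(z)\). Every class outside \(\kappa(z)\) is a single gap of the compressed sample and contains an accepted point, so it is accepted entirely. Hence
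\[
 c\delta^k\le\Pp\{V_N^*\le k\delta\}=\nu_{N,s}([0,k\delta])\le\binom Ns(k\delta)^s,
\]
which fails as \(\delta\downarrow0\).

(b) Fix \(n\ge s\), and take a model at \(z\in\cZ^n\). Fix a nonempty set \(U\subseteq[n]\) of classes. Until the last step, all configurations and gaps are taken within these classes. We compare the model with a \emph{reference rule}, which orders \(U\times[0,1]\) lexicographically, selects the \(s\) largest sample points, and accepts everything below them. This rule is ordered and has risk law \(\nu_{N,s}\) for every \(\pi\) on \(U\).

We repeatedly use one count. Given a marked configuration and \(a\) of its gaps, the number of ways to insert \(M\) unmarked points in those gaps, up to order isomorphism, is the coefficient \([x^M](1-x)^{-a}\).

\emph{Step 1: accepted gaps of \(N\)-point configurations.}
For \(|\bmm|=N+M\), let \(c(\bmm)\) count the \(N\)-point subsets of the configuration \(\bmm\) for which \(\Gamma^*\) accepts the other \(M\) points. Exchangeability gives
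\[
 \binom{N+M}{N}\int(1-v)^M\,d\nu_{N,s}(v)
 =\sum_{|\bmm|=N+M}\binom{N+M}{\bmm}\pi^{\bmm}\,c(\bmm).
\]
The multinomial probabilities are linearly independent functions of \(\pi\) and sum to one. Hence each \(c(\bmm)\) equals the left side. Let \(a(\bn)\) be the number of gaps accepted by \(\Gamma^*\) at \(\bn\). Counting by the marked subset first, we obtain
\[
 \sum_{|\bn|=N}(1-x)^{-a(\bn)}=\sum_{M\ge0}x^M\sum_{|\bmm|=N+M}c(\bmm).
\]
The right side depends only on \(N\), \(s\), and \(|U|\). Distinct powers of \(1-x\) are linearly independent. Therefore, for each \(a\), the number of vectors \(\bn\) with \(a(\bn)=a\) is the same for \(\Gamma^*\) as for the reference rule.

\emph{Step 2: accepted gaps of \(s\)-point configurations.}
Let \(h_j\) be the number of count vectors \(\bb\) of size \(s\) at which \(G^*\) accepts exactly \(j\) gaps. Let \(h_j^0\) be the same number for the reference rule, and put \(d_j=[x^{N-s}](1-x)^{-j}\).

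For each \(\bn\), list the configuration lexicographically and mark the subset selected by \(\kappa^*\). Suppose that \(G^*\) accepts \(j\) gaps of this subset. By \eqref{eq:compression}, each of the other \(N-s\) points splits an accepted gap in two, so \(a(\bn)=N-s+j\). There are \(h_jd_j\) possible marked configurations of this kind, and each determines \(\bn\). For the reference rule all possible marked configurations occur, since its \(s\) largest points are the only \(s\)-subset that accepts the rest. Step 1 now gives
\[
 h_j^0d_j=\#\{\bn:a(\bn)=N-s+j\}\le h_jd_j.
\]
For \(j\ge1\) we have \(d_j>0\), so \(h_j\ge h_j^0\). This also holds for \(j=0\), because the reference rule always accepts a gap. Both sequences sum to the number of count vectors of size \(s\). Hence \(h_j=h_j^0\) for all \(j\).

\emph{Step 3: return to the sample \(z\).}
For \(|\bmm|=n\), let \(g(\bmm)\) count the \(s\)-point subsets for which \(G^*\) accepts the rest. The sum of \(g(\bmm)\) over the vectors supported in \(U\) is \(\sum_jh_j[x^{n-s}](1-x)^{-j}\). By Step 2, it equals the corresponding sum for the reference rule, for which \(g\equiv1\). Thus
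\[
 \sum_{|\bmm|=n,\ \operatorname{supp}\bmm\subseteq U}\bigl(g(\bmm)-1\bigr)=0
 \qquad\text{for every }U\subseteq[n].
\]
By inclusion--exclusion, the sum over vectors of full support also vanishes. The only such vector is \((1,\ldots,1)\), so \(g(1,\ldots,1)=1\). By Lemma~\ref{lem:model}(a), this is the assertion for \(z\).

For the final statement, (a) shows that a compression of size at most \(s\) has size exactly \(s\). Declare all tuples of length at most \(s\) to be bases, with acceptance set \(G\) at length \(s\) and \(\emptyset\) at smaller lengths. Part (b) and Lemma~\ref{lem:bases}(b) give a scheme with \(B_N=\kappa\). The opposite implication is \cite[Corollary~4.5]{Cal}.
\end{proof}

\begin{remark}[One more observation is too many]
On the real line, with \(N\ge2\), reject only the interval between the two largest observations. This rule is exact with \(s=1\) and has a compression of size two. It cannot be reconstructed from one observation, so it has no boundary of size one. The bound \(s\) in the final statement therefore cannot be replaced by \(s+1\).
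\end{remark}

The profile identity has a converse as well. It is simpler, because the hypothesis involves all sample sizes.

\begin{proposition}[The profile law forces a boundary]\label{prop:profile}
Let \(\Gamma\) be any rule and \(K_n\in\{0,\ldots,n\}\) any permutation-invariant statistic, both defined for all \(n\ge0\). Suppose \eqref{eq:profile} holds for all \(P\in\cP\), \(0\le k\le N\), and \(M\ge0\). Then \(K_n\) is the boundary size of a proper projective scheme that has the same joint law of \((K_N,V_N)\).
\end{proposition}

\begin{proof}
Call a \(k\)-tuple a base if \(K_k=k\) on it. Let \(g_k(T)\) count the bases of size \(k\) in \(T\in\cZ^n\) for which \(\Gamma\) accepts the remaining points. Taking \(N=k\) in \eqref{eq:profile} shows that the symmetric function \(g_k-\one_{\{K_n=k\}}\) has mean zero for every \(P\in\cP\). It therefore vanishes almost surely. This is the classical completeness property \cite{Halmos}; it also follows by reading off the coefficient of \(\pi_1\cdots\pi_n\) in an ordered model. Lemma~\ref{lem:bases}(b) gives the scheme. It has the same profile, so by \cite[Theorem~4.1]{Cal} it has the same moments \eqref{eq:profile}.
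\end{proof}

\section{No-Go Results}\label{sec:nogo}

We first consider exact conditional laws. The conditioning event may be \(\{K_N=k\}\), or any other symmetric diagnostic of the sample.

\begin{theorem}[No exact conditional laws]\label{thm:cond}
Let \(\Gamma\) be any rule and \(E\subseteq\cZ^N\) a permutation-invariant event with \(0<\lambda^N(E)<1\). Suppose that the law of \(V_N\) given \(E\) is the same measure \(\mu\) for all \(P\in\cP\) with \(P^N(E)>0\). Then \(\mu=\delta_0\) or \(\mu=\delta_1\).
\end{theorem}

\begin{proof}
Suppose that \(\mu\) is neither, and let \(F\) be its distribution function. Take a model with \(r=2N\) at a point whose first half is in \(E\) and whose second half is not. In the model, \(E\) becomes a set \(\cE\) of count vectors of size \(N\). By Lemma~\ref{lem:model}(a), \(\cE\) is nonempty and omits some vector. For \(x\in(0,\infty)^r\), put \(|x|=\sum_tx_t\) and
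\[
 e(x)=\sum_{\bn\in\cE}\binom N{\bn}x^{\bn}.
\]
Applying \eqref{eq:transfer} and \eqref{eq:modelrisk} with \(\pi=x/|x|\) gives
\begin{equation}\label{eq:condidentity}
 \sum_{\bn\in\cE}\binom N{\bn}x^{\bn}\,
 \Pp\Bigl\{\sum_tx_tX_t^{\bn}\le v\Bigr\}=e(x)\,F(v/|x|).
\end{equation}

Set \(x_t=R^{(N+1)^{r-t}}\) and let \(R\to\infty\). The lexicographically largest \(\bn\in\cE\) dominates \(e(x)\), and \(x_1/|x|\to1\). Hence \(\mu=\nu_{n_1,\rho_1(\bn)}\), where \(n_1=\deg_{x_1}e\). Since \(\mu\) is nondegenerate, \(F\) is a polynomial on \([0,1]\), of degree \(d=n_1\). Any class can be placed first in this argument, so
\begin{equation}\label{eq:degrees}
 \deg_{x_t}e=d\qquad\text{for every }t.
\end{equation}

Next, on the open set \(0<v<\min_tx_t\), the left side of \eqref{eq:condidentity} is a polynomial in \((x,v)\). To see this, note that a term vanishes if some \(X_t^{\bn}\) is identically one, and that variables identically zero can be dropped. For each other variable, \(x_t^{n_t}\) times the density of \(x_tX_t^{\bn}\) is a constant multiple of \(y_t^{\rho_t-1}(x_t-y_t)^{n_t-\rho_t}\). The product of these polynomials is integrated over the simplex \(y\ge0\), \(\sum_ty_t\le v\).

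Comparing coefficients of \(v^d\) shows that \(e(x)=|x|^dq(x)\) for a polynomial \(q\). By \eqref{eq:degrees}, \(q\) has degree zero in every variable. Hence \(d=N\) and \(e\) is a positive multiple of \(|x|^N\). Then \(\cE\) contains every count vector, a contradiction.
\end{proof}

In particular, the profile-stable beta law of \cite[Corollary~4.4]{Cal} is distribution-free at an observable value \(k\ge1\) only when \(K_N=k\) almost surely. Symmetry is needed here, since in split conformal prediction one may condition on the training half.

A certificate asks for less than an exact law. It is a number \(u_N(k)\) such that
\begin{equation}\label{eq:certificate}
 \Pp\{V_N\le u_N(k)\mid K_N=k\}\ge1-\beta
 \qquad\text{for all }P\in\cP\text{ with }p_N(k)>0,
\end{equation}
for a given \(\beta<1\). The number may be tailored to the scheme. Call \(k\) \emph{attainable} if \(\lambda^n\{K_n=k\}>0\) for some \(n>k\).

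\begin{theorem}[At most one certifiable complexity]\label{thm:nogo}
Let \(k_1\ne k_2\) be attainable sizes of a proper projective boundary scheme. For at least one \(k\in\{k_1,k_2\}\),
\[
 \sup_{P\in\cP:\ p_N(k)>0}\Pp\{V_N>\eps\mid K_N=k\}=1
 \qquad\text{for all }N>k\text{ and }\eps<\frac1{k_1+k_2+2}.
\]
Hence at most one attainable size admits certificates \eqref{eq:certificate} with \(u_N(k)\to0\).
\end{theorem}

\begin{proof}
By projectivity, a tuple of \(k_i+1\) observations has positive probability of consisting of a base followed by a point that it accepts. Put \(r=k_1+k_2+2\), and take a model at the concatenation of two such tuples. Here \(\cF\) records, for lengths \(k_1\) and \(k_2\), whether a tuple is a base and whether it accepts a further point.

Call a base of the model \emph{saturating} if it accepts at least one gap in every class. Suppose that saturating bases of both sizes exist. By inserting accepted points, both can be extended to configurations with the same count vector. These configurations are order isomorphic. One configuration therefore contains two different bases, each accepting all remaining points. This contradicts Lemma~\ref{lem:bases}(a), which passes to the model. So, for some \(k\in\{k_1,k_2\}\), every base of size \(k\) rejects a whole class.

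Let \(\pi\) be uniform. Every base of size \(k\) then has risk at least \(1/r\). By the choice of the model, with positive probability \(k\) points form a base that accepts a whole class, and hence has risk less than one. Finally, Lemma~\ref{lem:bases}(a) gives the decomposition familiar from \cite{CG18},
\[
 \Pp\{K_N=k,\ V_N\in dv\}=\binom Nk(1-v)^{N-k}\,\Pp\{K_k=k,\ V_k\in dv\}.
\]
Apply \eqref{eq:transfer} at sample size \(k\). Along \(P_j\), the total mass \(p_N(k)\) of this measure has a positive limit, while its mass on \([0,\eps]\) tends to zero for \(\eps<1/r\).
\end{proof}

\begin{remark}[The exceptional size can occur]
Let \(\Gamma(S_N)=(-\infty,\max\{0,Z_1,\ldots,Z_N\}]\), with \(\lambda\) Gaussian. The attainable sizes are zero and one. Given \(K_N=1\), the risk has law \(\nu_{N,1}\) conditioned to lie below \(P(0,\infty)\). The usual beta bound is then a valid conditional certificate at \(k=1\).
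\end{remark}

\section{An Exact Randomized Law}\label{sec:random}

Theorem~\ref{thm:beta} allows any seed with countable range, and hence any number of coin tosses fixed in advance. We now let the data decide how many coins are read.

Take \(\cZ=[0,1]\), \(N\ge2\), and a target \(\alpha\in(0,1)\). Enumerate the dyadic rationals in \((0,1)\), and let \(\Pi_j\) be the partition into intervals obtained by cutting at the first \(j\) of them. Let \(J\) be the first index at which the sample points lie in distinct cells. In each occupied cell of \(\Pi_J\), reject the part to the right of the sample point. Reject each empty cell entirely with probability \(\alpha\), independently. Accept everything else. The risk is computed after the coins have been fixed.

\begin{theorem}[An exact law at scale \(1/N\)]\label{thm:random}
For every non-atomic \(P\), the risk of this rule satisfies
\begin{equation}\label{eq:randomlaw}
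 V_N\overset{d}{=}\alpha+(1-\alpha)D_1-\alpha D_0 .
\end{equation}
In particular, \(\Ee|V_N-\alpha|\le1/(N+1)\), and \(\Pp\{|V_N-\alpha|>\eps\}\le2(1-\eps)^N\) for \(0<\eps<1\). Conversely, every rule, with an arbitrary independent seed, satisfies
\[
 \sup_{P\in\cP}\Ee|V_N-\alpha|\ge\frac{\min\{\alpha,1-\alpha\}}{4(N+1)}.
\]
\end{theorem}

\begin{proof}
Fix \(N+M\) distinct non-dyadic points. We sum, over their \(N\)-point subsets \(I\), the probability that the rule trained on \(I\) rejects all other points. As \(j\) grows, the number of cells occupied by the full set increases from \(1\) to \(N+M\) in unit steps. The index \(J\) of any subset is one of these steps.

Consider the step that raises the number to \(\ell\). A subset with this index contributes exactly when it consists of the leftmost points of the two new cells and of \(N-2\) of the other \(\ell-2\) occupied cells. Its contribution is \(\alpha^{\ell-N}\). The sum does not depend on the points, so exchangeability gives
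\[
 \binom{N+M}{N}\Ee V_N^M
 =\sum_{\ell=N}^{N+M}\binom{\ell-2}{N-2}\alpha^{\ell-N}
 =[x^M]\frac1{(1-x)(1-\alpha x)^{N-1}}.
\]
The spacings satisfy \(\Ee\prod_iD_i^{m_i}=N!\prod_im_i!/(N+M)!\) when \(\sum_im_i=M\). Therefore
\[
 \binom{N+M}{N}\Ee\Bigl(\sum_{i=0}^N\theta_iD_i\Bigr)^M=[x^M]\prod_{i=0}^N\frac1{1-\theta_ix}.
\]
Taking \(\theta=(0,1,\alpha,\ldots,\alpha)\) proves \eqref{eq:randomlaw}. The two upper bounds follow from \(D_0,D_1\sim\nu_{N,1}\).

For the lower bound, denote the supremum by \(\Delta\), and put \(\delta=1/(N+1)\). Let \(\lambda_A\) be the uniform law on a uniformly chosen dyadic interval \(A\) of length \(2^{-j}\), and let \(P=(1-\delta)\lambda+\delta\lambda_A\). With probability \((1-\delta)^N\ge1/3\), all observations come from the component \(\lambda\). Given this event, the rejected set \(W\) is independent of \(A\) and has the same law as under \(\lambda\). Moreover,
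\[
 |P(W)-\alpha|\ge\delta\,|\lambda_A(W)-\alpha|-|\lambda(W)-\alpha|.
\]
By the Lebesgue density theorem, the distance of \(\lambda_A(W)\) from \(\{0,1\}\) tends to zero in mean as \(j\to\infty\). Hence \(3\Delta\ge\delta\min\{\alpha,1-\alpha\}-\Delta\).
\end{proof}

By Corollary~\ref{cor:minimax}, the best worst-case error of a deterministic rule is of order \(N^{-1/2}\). For \(N=999\) and \(\alpha=0.1\), the minimax root-mean-square error of deterministic rules is \(0.0095\), while \eqref{eq:randomlaw} gives \(0.0012\). The randomized sets are scattered unions of intervals, and we do not propose them as prediction regions. They show that the restriction on the seed in Theorem~\ref{thm:beta} is necessary. They also show that non-atomic data cannot replace external randomness uniformly over the sampling law.

\section{Conclusions}\label{sec:conclusions}

For deterministic symmetric rules, the beta laws with integer parameters are the only exact distribution-free risk laws. The parameter is a lower bound on the size of every compression, and the rules that attain this bound are precisely the proper projective boundary schemes of fixed size. The boundary assumptions are thus necessary, as well as sufficient, for the classical formula with the compression size as its parameter.

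The conditional results apply to each rule separately. No symmetric diagnostic yields a new nondegenerate exact law. In a projective scheme, all attainable boundary sizes but at most one require information about the sampling distribution before a vanishing conditional risk can be certified.

Two classification problems are not settled here: the structure of exact rules that need more than \(s\) observations for their reconstruction, and the full set of exact laws under unrestricted randomization.

\appendix

\section{Proof of the Ordered-Model Lemma}\label{app:model}

We use the product Ramsey theorem \cite[Section~5.1]{GRS}. Given \(n_1,\ldots,n_r\), \(m\), and a finite number of colors, there is \(M\) such that every coloring of \(\prod_t\binom{[M]}{n_t}\) is constant on \(\prod_t\binom{A_t}{n_t}\), for some \(m\)-element sets \(A_t\subseteq[M]\).

\begin{proof}[Proof of Lemma~\ref{lem:model}]
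Take \(\cZ=[0,1]\) with Lebesgue measure. Call \((y_1,\ldots,y_n)\in(0,1)^n\) \emph{regular} if the following holds for every \(F\in\cF\), with \(L\) arguments, and all distinct \(i_1,\ldots,i_L\): the fraction of the cube \(\prod_l[y_{i_l}-\delta,y_{i_l}+\delta]\) on which \(F\) differs from \(F(y_{i_1},\ldots,y_{i_L})\) tends to zero as \(\delta\downarrow0\). By the Lebesgue density theorem, applied to the level sets of \(F\), almost every tuple is regular. Subtuples of regular tuples are regular. Fix a regular \(z\).

Let \(m\) be at least the largest number of arguments in \(\cF\), and let \(M\) be large. For each \(t\), draw \(y_{t,1},\ldots,y_{t,M}\) independently and uniformly from \([z_t-\delta,z_t+\delta]\). The resulting array is almost surely regular. For small \(\delta\), a union bound shows that with positive probability
\begin{equation}\label{eq:faithful}
 F(y_{t_1,i_1},\ldots,y_{t_L,i_L})=F(z_{t_1},\ldots,z_{t_L})
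\end{equation}
for all \(F\), all distinct \(t_1,\ldots,t_L\), and all \(i_1,\ldots,i_L\). Fix an array with both properties.

For each \(F\) and each \((n_1,\ldots,n_r)\) with sum \(L\), color a choice of \(n_t\) indices in each row \(t\) by the list of values of \(F\) on the \(L!\) permutations of the chosen points. The points are initially listed in lexicographic order of \((t,i)\). Apply the product Ramsey theorem successively to these finitely many colorings. If \(M\) was large enough, we obtain a subarray with \(m\) points per row on which each \(F\), at distinct indices, depends only on the rows and on the order of the indices within rows. Renumber each row by \([m]\), preserving order.

This subarray defines ordered functions \(F^*\), which satisfy (a) by \eqref{eq:faithful}. There are only finitely many possible families of ordered functions, so one family occurs for infinitely many \(m\). Keep this family and these values of \(m\).

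The subarray is regular. Choose \(\delta_m>0\) so that all intervals \([y_{t,i}-\delta_m,y_{t,i}+\delta_m]\) lie in \([0,1]\), and all exceptional fractions in the definition of regularity are at most \(1/m\). Given \(\pi\), draw \((t,u)\sim Q_\pi\), put \(i=\lceil mu\rceil\), and draw an observation uniformly from the interval around \(y_{t,i}\). Its law \(P_m\) belongs to \(\cP\).

Make \(n\) independent draws in this way. The pairs \((t,i)\) are distinct except with probability at most \(\binom n2/m\). When they are distinct, each entry of the observed pattern differs from the corresponding starred entry with conditional probability at most \(1/m\). The number of entries does not depend on \(m\). The two patterns therefore agree with probability tending to one, which proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{Proc. 51st ACM Symposium on Theory of Computing}, 852--860, 2019.

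\bibitem{Cal} G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

\bibitem{Cal2} G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

\bibitem{CG08} M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19:1211--1230, 2008.

\bibitem{CG18} M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. \emph{Math. Program.}, 167:155--189, 2018.

\bibitem{FG} D. A. S. Fraser and I. Guttman. Tolerance regions. \emph{Ann. Math. Statist.}, 27:162--179, 1956.

\bibitem{GC23} S. Garatti and M. C. Campi. On conditional risk assessments in scenario optimization. \emph{SIAM J. Optim.}, 33:455--480, 2023.

\bibitem{GC26} S. Garatti and M. C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

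\bibitem{GRS} R. L. Graham, B. L. Rothschild, and J. H. Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.

\bibitem{Halmos} P. R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43, 1946.

\bibitem{MPL} K. Margellos, M. Prandini, and J. Lygeros. On the connection between compression learning and scenario based single-stage and cascading optimization problems. \emph{IEEE Trans. Automat. Control}, 60:2716--2721, 2015.

\bibitem{MSM} S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM}, 32:938--949, 1985.

\bibitem{Robbins} H. Robbins. On distribution-free tolerance limits in random sampling. \emph{Ann. Math. Statist.}, 15:214--216, 1944.

\bibitem{Tukey} J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Ann. Math. Statist.}, 18:529--539, 1947.

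\bibitem{Vovk} V. Vovk. Conditional validity of inductive conformal predictors. arXiv:1209.2673, 2012.

\bibitem{Wilks} S. S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.}, 12:91--96, 1941.

\bibitem{YC} Q. Yu and M.-S. Chow. Minimaxity of the empirical distribution function in invariant estimation. \emph{Ann. Statist.}, 19:935--951, 1991.

\end{thebibliography}

\end{document}
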